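\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\PP}{PP}
\DeclareMathOperator{\eu}{eu}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\Res}{Res}

\begin{document}
\title{Errorless Unbinding and Arbitrary Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qiu showed that the tensor product is the smallest bound representation with errorless unbinding and detection, provided these operations are linear in the stored vector. We remove this proviso and find the minimal dimension, up to a lower order term, as a function of the number $k$ of superposed tuples. For real embeddings of dimension $d$, binary bindings need dimension $4k(d-k)-O(k\log(d/k))$ for every $k<d/2$, and $n$-order bindings need dimension $2knd-O_{n,k}(\log d)$. Generic bindings attain both leading terms. In particular, the measurement count of Eldar, Needell and Plan for low-rank matrix recovery, which is not always optimal over the reals, is asymptotically optimal there, uniformly in the rank.
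\end{abstract}

\newpage
\section{Intro}
This note builds on Qiu's analysis \cite{qiu} of binding in vector symbolic architectures. Qiu's main theorem says that, for $d$ orthonormal embeddings, errorless unbinding of pairs needs dimension $d^2$, accurate detection of $n$-tuples needs dimension $d^n$, and only the tensor product attains these values. The theorem assumes multilinear decoders, as does the average-error analysis of Hiratani and Sompolinsky \cite{hs}. We allow every decoder and ask how large a real bound representation must be to decode all superpositions of $k$ tuples without error.

For pairs, this is the minimal measurement problem for real matrices of rank $k$. It is solved over $\C$, but over $\R$ only for special values of $(d,k)$ \cite{enp,xu}. Theorem \ref{Thm:Binary} gives the real answer for all $d$ and $k$ with relative error $O(d^{-1}\log d)$. Its explicit lower bound is exact in infinitely many cases where the real and complex answers differ. Theorem \ref{Thm:Higher} gives the answer for every fixed order and every fixed $k$ with additive error $O(\log d)$. To our knowledge both results are new. We discuss earlier bounds in Section \ref{Sec:Known}, and credit the topological tools where they are used.

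\section{Superposition, Load, and Rank}
Throughout, $V=\R^d$ and $n,d\geq2$. An $n$-order binding is a multilinear map $\psi:V^n\to\R^m$, and $\psi^*:V^{\otimes n}\to\R^m$ is the linear map it induces. The rank of a tensor is the least number of real product tensors that sum to it. For an integer $a$, we write $\nu(a)$ for the exponent of $2$ in $a$ and $\alpha(a)$ for the number of ones in its binary expansion.

\subsection{Unbinding and Rank}
\begin{definition}[Errorless Decoding at Load $k$]
Consider the superpositions
\[
w=\sum_{j=1}^k\psi(v_{1j},\cdots,v_{nj}),\qquad v_{ij}\in V.
\]
We say $\psi$ has \textbf{errorless unbinding}, respectively \textbf{errorless detection}, \textbf{at load $k$} if there is a function $\psi^{-1}$, respectively $D$, such that for all such superpositions and all queries:
\begin{align*}
\psi^{-1}(u,w)&=\sum_{j=1}^k\dprod{u}{v_{1j}}\,v_{2j}\otimes\cdots\otimes v_{nj},\\
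D(u_1,\cdots,u_n,w)&=\sum_{j=1}^k\prod_{i=1}^n\dprod{u_i}{v_{ij}}.
\end{align*}
Neither function needs to be linear or continuous.
\end{definition}

The right-hand sides are the answers the tensor product representation gives. The stored embeddings range over all of $V$, so weights and smaller loads are included.

\begin{lemma}[Load and Rank]\label{Lm:Rank}
The following are equivalent:
\begin{enumerate}
\item $\psi$ has errorless unbinding at load $k$.
\item $\psi$ has errorless detection at load $k$.
\item The kernel of $\psi^*$ contains no nonzero tensor of rank at most $2k$.
\end{enumerate}
\begin{proof}
We have $w=\psi^*(T)$ for $T=\sum_jv_{1j}\otimes\cdots\otimes v_{nj}$. For either kind of query, the required answers determine $T$ and are determined by it. So each of the first two statements says that $\psi^*$ is injective on tensors of rank at most $k$. The differences of two such tensors are exactly the tensors of rank at most $2k$.
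\end{proof}
\end{lemma}

Let $m_n(d,k)$ be the least $m$ for which a binding with these properties exists. A multilinear decoder that is errorless on an orthonormal basis, as in \cite{qiu}, is errorless at every load. Lemma \ref{Lm:Rank} then makes $\psi^*$ injective, so $m\geq d^n$, and equality forces $\psi^*$ to be an isomorphism. Qiu's theorem is therefore the case of unbounded load. For $n=2$ its conclusion already holds at any load $k\geq d/2$, so we consider $k<d/2$.

\subsection{Generic Bindings and Earlier Bounds}\label{Sec:Known}
The upper bound is a standard dimension count, due for matrices to Eldar, Needell and Plan \cite{enp}.

\begin{lemma}[Generic Bindings]\label{Lm:Generic}
We have $m_n(d,k)\leq2k(n(d-1)+1)$, and $m_2(d,k)\leq4k(d-k)$ for $k\leq d/2$.
\begin{proof}
The tensors of rank at most $2k$ form a semialgebraic cone $\Sigma$ whose dimension is at most the stated number $m$. Consider the pairs $(\phi,T)$, where $\phi:V^{\otimes n}\to\R^m$ is linear, $T\in\Sigma$ has norm one, and $\phi(T)=0$. They form a set of dimension at most $(m-1)+(md^n-m)<md^n$. Hence some $\phi$ occurs in no pair.
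\end{proof}
\end{lemma}

Eldar, Needell and Plan conjectured that $4k(d-k)$ is optimal. Xu \cite{xu} proved this over $\C$, proved it over $\R$ when $d-k$ is a power of two, and disproved it over $\R$ by showing $m_2(4,1)\leq11$. The positive real cases rest on the determinantal variety having odd degree; see also \cite{ffl}. The equivalent problem about real matrix spaces of large rank has been studied by topological methods, for instance by Meshulam \cite{meshulam} and Rees \cite{rees}.

For rank one, Davis's non-immersion theorem \cite{davis} shows that a bilinear map on $V$ that kills no nonzero product tensor needs $2d-O(\log d)$ coordinates. In the Hermitian setting, lower bounds have been derived from non-embedding theorems for complex projective spaces and flag manifolds \cite{hmw,kvw}.

\subsection{Summary}
Errorless decoding at load $k$ means that the kernel of the binding avoids the tensors of rank at most $2k$. A real subspace can avoid these tensors even when its complexification does not, so real bindings can beat the dimension count. The next two sections bound how much they can gain.

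\section{Binary Bindings and Integrality}
An errorless binary binding produces a vector bundle of small rank on a Grassmannian. We bound that rank from below by computing the denominator of a characteristic number. This is the method of the non-embedding theorems of Atiyah and Hirzebruch \cite{ah} and Mayer \cite{mayer}. For our bundle, the number turns out to count plane partitions.

\subsection{Plane Partitions and Powers of Two}
The number of plane partitions in an $a\times b\times c$ box is \cite[I.5]{macdonald}:
\begin{equation}\label{Eq:PP}
\PP(a,b,c)=\prod_{i=1}^a\prod_{j=1}^b\frac{i+j+c-1}{i+j-1}=s_{(b^a)}(1^{a+c}).
\end{equation}
Here $s_{(b^a)}$ is the Schur polynomial of the rectangle with $a$ rows of length $b$, evaluated at $a+c$ ones.

\begin{lemma}\label{Lm:PP}
Let $k,b\geq1$, $d=2(k+b)$ and $\mu=\min(k,b)$. Then
\[
\nu(\PP(k,b,b))\leq\mu\log_2(8d/\mu).
\]
\begin{proof}
The valuation is $\sum_{u\geq1}\Delta_u$, where $\Delta_u$ is the number of numerators in \eqref{Eq:PP} divisible by $2^u$ minus the number of such denominators. All of them are less than $d$, so $\Delta_u=0$ for $2^u\geq d$.

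Cut the $k\times b$ rectangle of indices into $\mu$ lines parallel to its longer side. Within one line, the frequencies of two residues of $i+j$ modulo $2^u$ differ by at most one. Within $2^u$ consecutive lines, all residues are equally frequent. Hence $\Delta_u\leq\min(\mu,2^u)$. The terms with $2^u\leq\mu$ sum to at most $2\mu$, and at most $\log_2(d/\mu)+1$ terms have $\mu<2^u<d$.
\end{proof}
\end{lemma}

\subsection{A Characteristic Number of the Grassmannian}
For a real vector bundle $\xi$ with rational Pontryagin class $\prod(1+x_i^2)$, define the multiplicative classes
\[
\hat A(\xi)=\prod\frac{x_i/2}{\sinh(x_i/2)}\qquad;\qquad C(\xi)=\prod\cosh(x_i/2).
\]
We use the following case of the integrality theorem. The integer in it is the index of a spin$^c$ Dirac operator twisted by the spinor bundle of $\xi$.

\begin{theorem}[Integrality \cite{ah,mayer}]\label{Thm:Integrality}
Let $Y$ be a closed oriented smooth manifold of even dimension and $\xi$ an oriented real vector bundle of rank $\ell$ on $Y$. Suppose $w_2(TY)$ and $w_2(\xi)$ are reductions of torsion integral classes. Then
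\[
2^{\lfloor\ell/2\rfloor}\int_Y\hat A(TY)\,C(\xi)\in\Z.
\]
\end{theorem}

Let $d=2q$, $1\leq k<q$ and $b=q-k$. Let $Y$ be the Grassmannian of unoriented $2k$-planes in $\R^d$, which has dimension $4kb$. Let $\gamma$ be its tautological bundle, and write $d\gamma$ for the sum of $d$ copies.

\begin{lemma}[The Characteristic Number]\label{Lm:Number}
The bundles $TY$ and $d\gamma$ are orientable, and their classes $w_2$ are reductions of torsion integral classes. Moreover,
\[
\int_Y\hat A(TY)\,C(\gamma)^{-d}=\pm\,4^{-kb}\PP(k,b,b).
\]
\begin{proof}
Since $TY\cong\gamma\otimes\gamma^\perp$, we have:
\begin{equation}\label{Eq:Tangent}
TY\oplus(\gamma\otimes\gamma)\cong d\gamma.
\end{equation}
Let $a_1,\cdots,a_{2k}$ be the Stiefel--Whitney roots of $\gamma$ and $w_1=w_1(\gamma)$. Up to degree two,
\[
w(d\gamma)=1+qw_1^2\qquad;\qquad w(\gamma\otimes\gamma)=\prod_{i<j}(1+a_i+a_j)^2=1+w_1^2.
\]
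The class $w_1^2$ is the reduction of the torsion class $c_1(\det\gamma\otimes\C)$. This proves the first claim.

Next we derive an integration formula. Write the Pontryagin class of $\gamma$ as $p(\gamma)=\prod_{i=1}^k(1+t_i)$ with $t_i=x_i^2$. For a symmetric power series $\Phi(t_1,\cdots,t_k)$, let $[\Phi]$ be the coefficient of $s_{(b^k)}=(t_1\cdots t_k)^b$ in its Schur expansion. Orthogonality of Schur polynomials gives:
\begin{equation}\label{Eq:Residue}
[\Phi]=\frac1{k!}\Res_{t=0}\ \Phi(t)\prod_{i\neq j}(t_i-t_j)\prod_i\frac{dt_i}{t_i^q}.
\end{equation}
If the $t_i$ are read as Chern roots of the dual tautological bundle, $[\Phi]$ is the integral of $\Phi$ over the Grassmannian of $k$-planes in $\C^q$. The rational cohomology of that Grassmannian has generators $c_1,\cdots,c_k,\bar c_1,\cdots,\bar c_b$ and the relation $c\bar c=1$. Since $p(\gamma)p(\gamma^\perp)=1$, it maps to $H^*(Y;\mathbb Q)$ by $c_i\mapsto p_i(\gamma)$, doubling degrees. Its top degree is spanned by $c_k^b$, and therefore
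\[
\int_Y\Phi=[\Phi]\int_Yp_k(\gamma)^b.
\]
Up to sign, $p_k(\gamma)^b$ is the Euler class of $2b\gamma$. Projecting $2b$ fixed orthonormal vectors onto each plane gives a section of $2b\gamma$. Its only zero is their orthogonal complement, and this zero is transverse. Hence $\int_Y\Phi=\pm[\Phi]$.

Now put $z_i=z(t_i)=4\sinh^2(x_i/2)=t_i+t_i^2/12+\cdots$. Then:
\[
z'(t_i)=\frac{\sinh x_i}{x_i}\qquad;\qquad z_i-z_j=4\sinh\frac{x_i+x_j}2\,\sinh\frac{x_i-x_j}2.
\]
The nonzero Chern roots of the complexification of $\gamma\otimes\gamma$ are $\pm2x_i$, once each, and $\pm x_i\pm x_j$ for $i<j$, twice each. By \eqref{Eq:Tangent},
\[
\hat A(TY)=\prod_i\Big(\frac{t_i}{z_i}\Big)^qz'(t_i)\prod_{i\neq j}\frac{z_i-z_j}{t_i-t_j}\qquad;\qquad C(\gamma)^{-d}=\prod_i\Big(1+\frac{z_i}4\Big)^{-q}.
\]
We substitute these into \eqref{Eq:Residue} and change each variable from $t_i$ to $z_i$, which preserves residues. The integral becomes:
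\[
\pm\frac1{k!}\Res_{z=0}\ \prod_i\Big(1+\frac{z_i}4\Big)^{-q}\prod_{i\neq j}(z_i-z_j)\prod_i\frac{dz_i}{z_i^q}.
\]
By \eqref{Eq:Residue} again, this is up to sign the coefficient of $s_{(b^k)}(z)$ in Cauchy's expansion
\[
\prod_i(1+z_i/4)^{-q}=\sum_\lambda(-1/4)^{|\lambda|}s_\lambda(1^q)\,s_\lambda(z).
\]
Equation \eqref{Eq:PP} finishes the proof.
\end{proof}
\end{lemma}

\subsection{The Minimum Dimension}
\begin{theorem}[Binary Unbinding at Every Load]\label{Thm:Binary}
Let $1\leq k<d/2$ and $\mu=\min(k,d/2-k)$.
\begin{enumerate}
\item If $d$ is even and $b=d/2-k$, then
\[
m_2(d,k)\geq4k(d-k)-2\nu(\PP(k,b,b)).
\]
\item For every $d$,
\[
4k(d-k)-4\mu\log_2(32d/\mu)\leq m_2(d,k)\leq4k(d-k).
\]
\end{enumerate}
\begin{proof}
Let $d$ be even and let $\psi:V\times V\to\R^m$ be errorless at load $k$. For every $2k$-plane $U$, the elements of $U\otimes V$ have rank at most $2k$, so $\psi^*$ is injective on $U\otimes V$ by Lemma \ref{Lm:Rank}. Thus $\psi^*$ embeds $d\gamma$ in the trivial bundle $Y\times\R^m$. Its orthogonal complement $\xi$ has rank $m-2kd$ and satisfies $C(\xi)=C(\gamma)^{-d}$. By Lemma \ref{Lm:Number}, $\xi$ is orientable, $w_2(\xi)=w_2(d\gamma)$, and Theorem \ref{Thm:Integrality} applies. Hence
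\[
2^{\lfloor(m-2kd)/2\rfloor}\,4^{-kb}\PP(k,b,b)\in\Z.
\]
This gives $m\geq2kd+4kb-2\nu(\PP(k,b,b))$, which is the first statement.

The upper bound in the second statement is Lemma \ref{Lm:Generic}. For the lower bound, define the defect $\Delta(d)=4k(d-k)-m_2(d,k)$. For even $d$, Lemma \ref{Lm:PP} gives
\[
\Delta(d)\leq2\mu\log_2(8d/\mu),
\]
and the right side increases with $\mu$ on $(0,d]$.

Let $d$ be odd. If $\mu=k$, we restrict the binding to $\R^{d-1}$, which shows $m_2(d,k)\geq m_2(d-1,k)$. So
\[
\Delta(d)\leq4k+\Delta(d-1)\leq4\mu+2\mu\log_2(8d/\mu).
\]
Otherwise $\mu=d/2-k\geq1/2$. Padding each matrix in $\ker\psi^*$ with a zero row and column shows $d^2-m_2(d,k)\leq(d+1)^2-m_2(d+1,k)$. The value of $\mu$ for $d+1$ is at most $\mu+1/2\leq2\mu$. So
\[
\Delta(d)\leq4\mu+1+\Delta(d+1)\leq6\mu+4\mu\log_2(8d/\mu).
\]
All three bounds are at most $4\mu\log_2(32d/\mu)$.
\end{proof}
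\end{theorem}

For example, a single pair in even dimension $d\geq4$ needs at least $4d-4-2\alpha(d-2)$ coordinates. When $d$ is a power of two, all Stiefel--Whitney classes of $\xi$ vanish, since $a_i^d=0$ on the flag manifold. Those classes then give only $m\geq2kd$, about half of the true value for $k\ll d$.

The first statement also has a geometric form. The variety $\Sigma$ of complex $d\times d$ matrices of rank at most $2k$ has dimension $4k(d-k)$ and, by Giambelli's formula, degree $\PP(2k,2b,2b)$. In the product \eqref{Eq:PP} for this degree, the factors with $i+j$ even are ratios of odd numbers, and the others multiply to $\PP(k,b,b)^2$. So for even $d$ we have proved:
\[
\dim\Sigma-\nu(\deg\Sigma)\leq m_2(d,k)\leq\dim\Sigma.
\]
The odd degree criterion is the case $\nu(\deg\Sigma)=0$. The lower bound is attained with arbitrarily large $\nu(\deg\Sigma)$.

\begin{corollary}[Sharpness]
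If $\nu(d)\equiv3\pmod4$ and $k=d/2-1$, then equality holds in the first statement of Theorem \ref{Thm:Binary}, and $m_2(d,k)=d^2-2\nu(d)-2$.
\begin{proof}
Since $\PP(k,1,1)=d/2$, the lower bound is $d^2-2\nu(d)-2$. For $\nu(d)=4a+3$, the Hurwitz--Radon construction \cite{shapiro} gives a space of real $d\times d$ matrices of dimension $8a+8=2\nu(d)+2$ whose nonzero elements are invertible. We take $\psi^*$ to be the quotient by this space.
\end{proof}
\end{corollary}

\subsection{Summary}
The most compressed errorless binary binding at load $k$ has dimension
\[
\big(1-O(d^{-1}\log d)\big)\,4k(d-k),
\]
uniformly in $k<d/2$. In even dimension, each factor of two in the degree of the determinantal variety saves at most one coordinate, and sometimes it saves exactly one.

\section{Higher Order Bindings and Euler Classes}
For $n\geq3$, a low-rank tensor is described by vectors up to sign rather than by a subspace. The resulting classes are torsion, and the rational calculation above has no direct analogue. We use Euler classes in a complex oriented cohomology theory instead. This idea is due to Astey \cite{astey} and Davis \cite{davis} for bilinear maps and rank one. Matching the height of the theory to the number of signs goes back to work on the Conner--Floyd conjecture \cite{rw}. Our approach is to move the calculation into a regular local ring, at a cost that does not depend on $d$.

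\subsection{A Borsuk--Ulam Lemma}
Let $G=\{\pm1\}^s$ and $\kappa=\overline{\mathbb F}_2$, and let $E$ be Morava $E$-theory of height $s$ over $\kappa$. We use three standard facts. The first two can be found in \cite[Section 5]{hkr} and \cite{rezk}. The third is Drinfeld's theorem on level structures \cite[Proposition 4.3]{drinfeld}; see also \cite{strickland}.
\begin{enumerate}
\item $E$ is a multiplicative, $2$-periodic, complex oriented cohomology theory, with coefficients $E^0=W(\kappa)[[u_1,\cdots,u_{s-1}]]$ and $E^1=0$. Its formal group law $F$ is the Lubin--Tate universal deformation. The series $F(T,T)$ is a unit times a distinguished monic polynomial $g(T)$ of degree $2^s$.
\item For a character $\chi$ of $G$, let $x_\chi\in E^0(BG)$ be the Euler class of the corresponding complex line, so that $x_{\chi\chi'}=F(x_\chi,x_{\chi'})$. Let $x_1,\cdots,x_s$ be the classes of the coordinate characters. Then $E^1(BG)=0$ and
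\[
A:=E^0(BG)=E^0[[x_1,\cdots,x_s]]/(g(x_1),\cdots,g(x_s)).
\]
\item Let $\mathfrak j\subset A$ be generated by the coefficients of $g(T)-\prod_\chi(T-x_\chi)$, where $\chi$ runs over all $2^s$ characters. Then $\Lambda=A/\mathfrak j$ is a regular local ring with residue field $\kappa$, and $x_1,\cdots,x_s$ is a regular system of parameters.
\end{enumerate}

The associated graded ring of $\Lambda$ is therefore the polynomial ring $\kappa[x_1,\cdots,x_s]$. Every nonzero $z\in\Lambda$ has an initial form $\ini(z)$ in this ring, of degree $\ord z$, and initial forms are multiplicative.

Fix any ordering of the characters and put
\[
\delta=\prod_{\chi<\chi'}(x_\chi-x_{\chi'})\in A.
\]
The polynomial $g(T)-\prod_\chi(T-x_\chi)$ has degree less than $2^s$. It vanishes at every $x_\chi$, because $F(x_\chi,x_\chi)=0$. Its coefficients are thus killed by the Vandermonde determinant, that is, $\delta\mathfrak j=0$.

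Distinct $x_\chi$ have distinct linear terms, so each factor of $\delta$ has order one in $\Lambda$. Comparing the coefficients of $T$ in $F(T,T)$ and $\prod_\chi(T-x_\chi)$ shows that $2$ is a unit times $\prod_{\chi\neq1}x_\chi$ in $\Lambda$. Hence $\delta$ and $2$ are nonzero in $\Lambda$, with
\begin{equation}\label{Eq:Orders}
\ord\delta=\binom{2^s}2\qquad;\qquad\ord2=2^s-1.
\end{equation}
For a complex representation $U$ of $G$, let $S(U)$ be its unit sphere and $\eu(U)\in A$ its Euler class.

\begin{lemma}[Borsuk--Ulam with Bounded Loss]\label{Lm:BU}
Let $U_1,\cdots,U_s,Z$ be complex representations of $G$ such that the classes $\epsilon_j=\eu(U_j)$ form a regular sequence in $\Lambda$. If there is a continuous equivariant map $S(U_1)\times\cdots\times S(U_s)\to Z$ with no zero, then
\[
\delta^{3^s}\eu(Z)\in(\epsilon_1,\cdots,\epsilon_s)\Lambda.
\]
\begin{proof}
Let $H_j$ be the cohomology $E^0\oplus E^1$ of $EG\times_G(S(U_1)\times\cdots\times S(U_j))$, so that $H_0=A$. Let $I_j=(\epsilon_1,\cdots,\epsilon_j)A$. We have exact Gysin sequences of $A$-modules:
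\[
H_{j-1}\xrightarrow{\ \epsilon_j\ }H_{j-1}\longrightarrow H_j\xrightarrow{\ \partial\ }H_{j-1}\xrightarrow{\ \epsilon_j\ }H_{j-1}.
\]
In particular, $I_j$ kills $1\in H_j$. With $N_j=(3^j-1)/2$, we prove by induction:
\begin{enumerate}
\item[(a)] $\delta^{N_j}H_j\subset A\cdot1$.
\item[(b)] If $a\in A$ and $a\cdot1=0$ in $H_j$, then $\delta^{N_j}a\in I_j$.
\end{enumerate}
Both hold for $j=0$. Assume them for $j-1$ and write $N=N_{j-1}$, so $N_j=3N+1$.

For (b), exactness gives $a\cdot1=\epsilon_jz$ in $H_{j-1}$ for some $z$. Write $\delta^Nz=a'\cdot1$. Then $(\delta^Na-\epsilon_ja')\cdot1=0$ in $H_{j-1}$, and so $\delta^{2N}a\in I_j$.

For (a), let $z\in H_j$ and write $\delta^N\partial z=a'\cdot1$. Since $\epsilon_j\partial z=0$, we get $\delta^N\epsilon_ja'\in I_{j-1}$. The class $\epsilon_j$ is not a zero divisor in $\Lambda/I_{j-1}\Lambda$, so $\delta^Na'\in I_{j-1}+\mathfrak j$. As $\delta\mathfrak j=0$, this gives $\delta^{N+1}a'\in I_{j-1}$. Hence $\partial(\delta^{2N+1}z)=0$, and $\delta^{2N+1}z$ comes from $H_{j-1}$. Therefore $\delta^{3N+1}z\in A\cdot1$.

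A map with no zero gives $\eu(Z)\cdot1=0$ in $H_s$, and (b) gives the result.
\end{proof}
\end{lemma}

\subsection{Divisibility and Binary Digits}
Fix $r\geq1$ and $s=r(n-1)+1$. We work with the $s$ variables $x$ and $y_{ij}$, where $1\leq i\leq n-1$ and $1\leq j\leq r$. Let $L\geq1$ be an integer, $h>sL$ a power of two, and $J$ a positive multiple of $4h$. Define:
\begin{gather*}
e=J+L+1,\qquad f=J+h+1,\\
M=rf-1+(s-1)J-L,\qquad c=r\big(n\alpha(J)-\alpha(nJ)\big),\\
Q=\prod_{j=1}^r\Big(x+\sum_{i=1}^{n-1}y_{ij}\Big)^f.
\end{gather*}
Let $\mathfrak a\subset\Z[x,y]$ be generated by $Q$ and all the $y_{ij}^e$. A bar denotes passage to $\kappa[x,y]$.

\begin{lemma}[Dividing Out the Powers of Two]\label{Lm:Digits}
There is a form $P\in\Z[x,y]$ of degree $M$ with $x^M\equiv2^cP\pmod{\mathfrak a}$, such that $\theta\bar P\notin\bar{\mathfrak a}$ for every nonzero form $\theta\in\kappa[x,y]$ of degree at most $L$.
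\begin{proof}
For a polynomial $p$, expand $p/Q$ as a power series in $y$ with coefficients in $\Z[x,x^{-1}]$. Let $\lambda(p)$ be the coefficient of $x^{-1}\prod y_{ij}^{e-1}$. Then $\lambda$ vanishes on $\mathfrak a$.

The ring $B=\Z[x,y]/\mathfrak a$ is free over $B_0=\Z[y]/(y_{ij}^e)$ with basis $1,\cdots,x^{rf-1}$. The coefficient of $x^{-1}$ in $x^a/Q$ is $0$ for $a<rf-1$ and $1$ for $a=rf-1$, so it defines a perfect $B_0$-valued pairing on $B$. The coefficient of $\prod y_{ij}^{e-1}$ defines a perfect pairing on $B_0$. Hence $(p,p')\mapsto\lambda(pp')$ is a perfect pairing on the free abelian group $B$.

Let $\omega=x^a\prod y_{ij}^{b_{ij}}$ be a monomial. By homogeneity, $\lambda(x^M\omega)=0$ unless $\omega$ has degree $sL$. In that case put $t_{ij}=L-b_{ij}$ and $\tau_j=\sum_it_{ij}$, all of which have absolute value at most $sL<h$. The negative multinomial expansion gives:
\begin{equation}\label{Eq:Multinomial}
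\lambda(x^M\omega)=\pm\prod_{j=1}^r\frac{(nJ+h+\tau_j)!}{(J+h)!\,\prod_i(J+t_{ij})!}.
\end{equation}
Recall that $\nu(a!)=a-\alpha(a)$. Since $4h$ divides $J$ and $0<h+\tau_j<2h$, the $j^{th}$ factor has valuation
\[
\alpha(J)+1+\sum_i\alpha(J+t_{ij})-\alpha(nJ)-\alpha(h+\tau_j).
\]
Let $t^*\in[0,h)$ denote the residue of $t$ modulo $h$. For $0\leq t<h$ we have $\alpha(J+t)=\alpha(J)+\alpha(t^*)$. For $-h<t<0$ we have $J+t=(J-4h)+3h+t^*$, and so
\[
\alpha(J+t)=\alpha(J-4h)+2+\alpha(t^*)\geq\alpha(J)+1+\alpha(t^*).
\]
Subadditivity of $\alpha$ also gives $\alpha(h+\tau_j)\leq1+\alpha(\tau_j^*)\leq1+\sum_i\alpha(t_{ij}^*)$. Summing over $j$:
\begin{equation}\label{Eq:Valuation}
\nu\big(\lambda(x^M\omega)\big)\geq c+\#\{(i,j):b_{ij}>L\}.
\end{equation}
For $\omega_0=x^L\prod y_{ij}^L$, all $t_{ij}$ vanish and the valuation of \eqref{Eq:Multinomial} is exactly $c$.

By \eqref{Eq:Valuation} and perfectness of the pairing, $x^M=2^cP$ in $B$ for some $P$. As $B$ is graded and torsion free, $P$ is represented by a form of degree $M$. Moreover, $\lambda(P\omega_0)$ is odd, and $\lambda(P\omega)$ is even whenever some $b_{ij}>L$.

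Now let $\theta$ be a nonzero form of degree at most $L$. Choose a monomial $\omega_1$ of $\theta$ with the least total degree in $y$. It divides $\omega_0$. Every other monomial of $\theta$ has a larger exponent than $\omega_1$ in some $y_{ij}$, and after multiplication by $\omega_0/\omega_1$ that exponent exceeds $L$. So $\bar\lambda(\theta\bar P\,\omega_0/\omega_1)$ equals the coefficient of $\omega_1$ in $\theta$, which is nonzero. Since $\bar\lambda$ vanishes on $\bar{\mathfrak a}$, the lemma follows.
\end{proof}
\end{lemma}

\subsection{The Minimum Dimension in Every Order}
\begin{theorem}[Unbinding and Detection in Every Order]\label{Thm:Higher}
Let $r\geq1$ and $s=r(n-1)+1$. If the kernel of a linear map $\psi^*:V^{\otimes n}\to\R^m$ contains no nonzero tensor of rank at most $r$, then
\[
m\geq rn\big(d-21s\,12^s\lceil\log_2d\rceil\big).
\]
In particular, $m_n(d,k)=2knd-O_{n,k}(\log d)$.
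\begin{proof}
Put $L=12^s\lceil\log_2d\rceil$. We may assume $d>21sL$. Let $h$ be the power of two with $sL<h\leq2sL$, and let $J$ be the largest multiple of $4h$ with $J+h+1\leq d/2$. Then
\[
2J>d-10h-2\geq d-21sL>0.
\]
Take $e,f,M,c,Q,\mathfrak a$ as above, and note that $2e\leq2f\leq d$ and $M\geq rnJ$. It suffices to show $m>2M$, so suppose $m\leq2M$.

We first build an equivariant map. Name the coordinate characters of $G$ as $\sigma$ and $\chi_{ij}$, and put $\sigma_j=\sigma\prod_i\chi_{ij}$. Write $\C_\chi$ for the complex line with character $\chi$. Consider the representations
\[
U_{ij}=\C_{\chi_{ij}}^{\,e},\qquad U_0=\bigoplus_{j=1}^r\C_{\sigma_j}^{\,f},\qquad Z=\C_\sigma^{M}\oplus\bigoplus_{j<j'}\C_{\chi_{1j}\chi_{1j'}}.
\]
We regard $\C^e$ and $\C^f$ as real Euclidean subspaces of $V$, and $\R^m$ as a real subspace of $\C^M$. For $v_{ij}\in S(U_{ij})$ and $(w_1,\cdots,w_r)\in S(U_0)$, form the real tensor
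\[
T=\sum_{j=1}^rv_{1j}\otimes\cdots\otimes v_{n-1,j}\otimes w_j.
\]
The group multiplies $T$ by $\sigma$. So, using the real inner product of $V$,
\[
\Big(\psi^*(T),\ \big(\dprod{v_{1j}}{v_{1j'}}\big)_{j<j'}\Big)
\]
is an equivariant map from the product of the $s$ spheres to $Z$. If all the inner products vanish, then $\|T\|^2=\sum\|w_j\|^2=1$, and $\psi^*(T)\neq0$ by hypothesis. Thus the map has no zero.

Next we compute the Euler classes in $\Lambda$. A formal group law satisfies $F(a,b)=a+b\,u(a,b)$ for a power series $u$ with constant term one. Applying this repeatedly gives
\[
x_{\sigma_j}=x+\sum_iy_{ij},
\]
where $x=x_\sigma$ and $y_{ij}$ is a unit times $x_{\chi_{ij}}$. These choices do not conflict, because each $\chi_{ij}$ occurs in only one $\sigma_j$. The elements $x,y_{ij}$ are again a regular system of parameters, and we identify the associated graded ring with $\kappa[x,y]$. Up to units, $\eu(U_{ij})=y_{ij}^e$ and $\eu(U_0)=Q$. These $s$ elements form a system of parameters, hence a regular sequence, and they generate $\mathfrak a\Lambda$. By Lemmas \ref{Lm:BU} and \ref{Lm:Digits},
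\begin{equation}\label{Eq:Member}
\Theta P\in\mathfrak a\Lambda,\qquad\text{where}\quad\Theta=2^c\,\delta^{3^s}\prod_{j<j'}x_{\chi_{1j}\chi_{1j'}}.
\end{equation}
The element $\Theta$ is nonzero. We have $c\leq rn\,\alpha(J)\leq2s\lceil\log_2d\rceil$ and $s\geq2$, so \eqref{Eq:Orders} gives:
\[
\ord\Theta=(2^s-1)c+3^s\binom{2^s}2+\binom r2\leq2^{s+1}s\lceil\log_2d\rceil+\frac{12^s+s^2}2\leq L.
\]

Finally, we pass to initial forms. Call the generators of $\mathfrak a\Lambda$ above $a_1,\cdots,a_s$. Their initial forms $y_{ij}^e$ and $\bar Q$ are a regular sequence in $\kappa[x,y]$. It follows that $\ini(z)\in\bar{\mathfrak a}$ for every nonzero $z=\sum b_ia_i$. Indeed, if $\min_i\ord(b_ia_i)<\ord z$, the terms of least order give a relation among the $\ini(a_i)$. This relation is a combination of Koszul relations, and subtracting a lift of it raises the minimum. After finitely many steps the minimum equals $\ord z$, and then $\ini(z)\in\bar{\mathfrak a}$.

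Lemma \ref{Lm:Digits} implies $\bar P\neq0$, so $\ini(P)=\bar P$. Then \eqref{Eq:Member} gives $\ini(\Theta)\bar P\in\bar{\mathfrak a}$, where $\ini(\Theta)$ is a nonzero form of degree at most $L$. This contradicts Lemma \ref{Lm:Digits}.

For the last statement, we take $r=2k$ and use Lemmas \ref{Lm:Rank} and \ref{Lm:Generic}.
\end{proof}
\end{theorem}

\subsection{Summary}
At a fixed order and load, errorless decoding costs $(2-o(1))d$ coordinates for each of the $kn$ stored embeddings. The explicit bound shows that this remains true whenever $kn\leq\frac18\log_2d$. The case $n=2$, $r=1$ of Theorem \ref{Thm:Higher} is Davis's bound $2d-O(\log d)$ with a worse constant, and the theorem extends it to every order and every rank.

\section{Memory and Errorless Capacity}
We can also fix the memory and ask for the largest load. For $m<d^2$, let $K(d,m)$ be the largest $k\geq0$ for which some binary binding into $\R^m$ is errorless at load $k$.

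\begin{theorem}[Errorless Capacity]
Let $m<d^2$ and $k_0=\frac12\big(d-\sqrt{d^2-m}\big)$. Then
\[
\lfloor k_0\rfloor\leq K(d,m)\leq k_0+\tfrac12\log_2d+3.
\]
If $d\geq128$ and $m\leq d^2/4$, then $K(d,m)$ is $\lfloor k_0\rfloor$ or $\lceil k_0\rceil$.
\begin{proof}
Since $m=4k_0(d-k_0)$, Lemma \ref{Lm:Generic} gives the lower bound. Suppose a load $k\geq1$ is possible. Then $a=d-2k\geq1$, because $m<d^2$. Theorem \ref{Thm:Binary} with $\mu\leq a/2$ gives:
\[
d^2-m\leq a^2+2a\log_2(64d/a)\leq\big(a+\log_2(64d)\big)^2.
\]
Taking square roots proves the upper bound.

For the last statement, put $k=\lceil k_0\rceil+1$. Then $k\leq0.067d+2\leq d/12$, and so
\[
k\log_2(32d/k)\leq\frac d{12}\log_2384<d-2k+1.
\]
By Theorem \ref{Thm:Binary},
\[
m_2(d,k)>4k(d-k)-4(d-2k+1)=4(k-1)(d-k+1)\geq m.
\]
Hence load $k$ is impossible.
\end{proof}
\end{theorem}

In the second range, no choice of binding and decoder stores more than one pair beyond what a generic binding stores.

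\section{Conclusion}
Qiu's minimality theorem is the endpoint of a tradeoff between dimension and load that holds for all decoders. Theorem \ref{Thm:Binary} determines this tradeoff asymptotically for binary bindings at every load, and Theorem \ref{Thm:Higher} does so for every fixed order and load. We have not found the exact value of $m_2(d,k)$ for all $d$ and $k$. The error term in Theorem \ref{Thm:Higher} is exponential in $kn$, and we leave open the behavior of $m_n(d,k)$ for $n\geq3$ when $kn$ is much larger than $\log d$.

\end{document}
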